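# How Fast Can Modified Logistic Regression Approach SVM? A Convergence Criterion and an Exponential Lower Bound for MLR-CG

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLR-CG algorithm trains a Support Vector Machine (SVM) by taking $l$ Conjugate Gradient (CG) steps on a logistic approximation of the hinge loss, raising its sharpness $\gamma$, and restarting CG. We ask how fast $\gamma$ may be raised. For every $l$, with exact line search, we prove that the algorithm converges on all training sets if and only if $\sum_k1/\gamma_k=\infty$. Otherwise it can misclassify 99% of the training examples forever, while SVM misclassifies at most 1%. The original schedule $\gamma_k=1+\delta k$ barely passes this test. With regularization coefficient $\lambda$, it needs $\exp(\Theta(\delta/\lambda))$ steps in the worst case to reach a fixed accuracy, which can be exponential in the number of examples with a fixed number of features. A version without restarts converges under every schedule.

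## 1. Introduction

Logistic Regression (LR) and SVM differ only in their loss functions, and the smooth loss of LR is the easier one to minimize. Zhang, Jin, Yang and Hauptmann (2003) therefore proposed to train SVM through a modified LR loss that tends to the hinge loss as $\gamma\to\infty$.

They proved that the exact minimizers of the modified objectives approach the SVM solution. Their MLR-CG algorithm does not compute these minimizers. It takes ten CG steps, adds ten to $\gamma$, and restarts. They found 200 steps sufficient on text collections, which suggests a running time linear in the size of the data, and remarked that a theoretical bound is hard to obtain.

We determine when the algorithm itself converges. Its worst-case progress after $K$ rounds is governed by
$$H_K=\sum_{k<K}1/\gamma_k .$$
The main result is the lower bound. We construct a training set, independent of the schedule, on which the classifier is almost entirely wrong until $H_K$ reaches order $1/\lambda$. Nothing in the algorithm limits its step lengths, so the data must do so. They hold CG near a stable cycle whose size shrinks as $\gamma$ grows.

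Section 2 describes the algorithm and earlier work. Section 3 proves the criterion and the complexity bounds. Section 4 treats the version without restarts, and Section 5 concludes.

## 2. Reviews and Related Works

### 2.1. Modified LR and SVM

A training set consists of $n$ pairs $(x_i,y_i)\in\mathbb R^m\times\{\pm1\}$, with both labels present. We call it *normalized* if the classes have equal size and $\frac1n\sum_i\|x_i\|^2\le1$. Let $\sigma(s)=1/(1+e^{-s})$ and $\phi_\gamma(s)=\gamma^{-1}\ln(1+e^{\gamma s})$, so that $\phi_\gamma'(s)=\sigma(\gamma s)$. For $\mathbf w=(b,w)$ and $\lambda>0$, the modified LR objective is
$$O_\gamma(\mathbf w)=\frac1n\sum_{i=1}^n\phi_\gamma\big(1-y_i(b+w\cdot x_i)\big)+\lambda\|w\|^2 .$$
Replacing $\phi_\gamma(s)$ by $\max\{0,s\}$ gives the SVM objective $O_{svm}$, with minimum $O^*$. This objective has bounded level sets and is an upper bound on the training error.

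Zhang et al. (2003, Proposition 1 and Theorem 2) showed that $O_\gamma$ is strictly convex, that it decreases with $\gamma$, and that
$$0\le O_\gamma-O_{svm}\le \ln2/\gamma. \tag{1}$$

### 2.2. MLR-CG

A *schedule* is a sequence $1=\gamma_0\le\gamma_1\le\cdots$ tending to infinity.

**Algorithm 1: MLR-CG**

1. Set $\mathbf w_0=0$.
2. In round $k=0,1,\dots$, take $l$ CG steps on $O_{\gamma_k}$ from $\mathbf w_k$, the first along the negative gradient. Call the result $\mathbf w_{k+1}$.

The later directions of a round are $d=-g+\beta d'$, where $g$ is the gradient and primes denote the previous step. We use exact line search and end a round early if $g=0$.

The Fletcher–Reeves coefficient is $\beta=\|g\|^2/\|g'\|^2$. Under exact line search, the Polak–Ribière and Hestenes–Stiefel coefficients both equal $g\cdot(g-g')/\|g'\|^2$. Section 3 covers all three. The original algorithm has $\gamma_k=1+\delta k$ and $l=\delta=10$.

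### 2.3. Related Works

Smoothing methods with convergence guarantees include those of Nesterov (2005), Boţ and Hendrich (2012) and Zheng et al. (2016). Chen and Zhou (2010) gave a smoothing CG method that adapts the smoothing parameter to the run.

The closest analysis is that of Toyoda et al. (2023). They study gradient descent with prescribed steps of order $1/\gamma_k$, and their guarantee requires these steps to have an infinite sum. Our upper bound is a standard argument of the same kind. For prescribed steps the condition is clearly necessary, because summable steps cover a bounded distance. That reasoning does not apply to a line search along conjugate directions.

On nonsmooth convex functions, line-search methods can converge to a nonoptimal point. This was shown for steepest descent by Wolfe (1975), for scaled memoryless BFGS by Asl and Overton (2018), and for BFGS by Xie (2026), who uses a self-similar cycle. Asl and Overton (2020) examine sharp smoothings experimentally. We borrow the idea of a shrinking cycle from this literature, and the use of orthogonal gradients from the lower bounds of Nemirovsky and Yudin (1983).

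Our setting adds several constraints. Every objective is smooth and must come from a training set, the run starts at zero, and $\gamma$ may jump by any amount at a restart. We know of no earlier lower bound in this setting.

## 3. Convergence of MLR-CG

We first describe a function that traps restarted CG, and then embed it in a training set.

### 3.1. A Trap for Restarted CG

**Proposition 1** *Let $l\ge1$ and $N=l(3l+4)$. There are functions*
$$T_\gamma(Y)=a_0\cdot Y+\sum_{i=1}^{2N+1}c_i\,\phi_\gamma(1-a_i\cdot Y),\qquad Y\in\mathbb R^{N+1},$$
*with positive rational $c_i$, a unit vector $\omega\in\mathbb R^{N+1}$, and constants $0<\eta<1<C_0$, all depending only on $l$, such that the following holds for every schedule and every $K\ge1$.*

*Regard $\mathbb R^{N+1}$ as a coordinate subspace of $\mathbb R^m$, with $T_\gamma$ independent of the other coordinates. Let $X_1\in\mathbb R^m$ have a projection $Y_1$ onto this subspace satisfying*
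$$\|Y_1\|\ge C_0,\qquad \big\|Y_1/\|Y_1\|-\omega\big\|\le\eta .$$
*Let $F_\gamma$, $\gamma\ge1$, be differentiable strictly convex functions with $\|\nabla F_\gamma-\nabla T_\gamma\|\le\eta$ on the ball of radius $C_0(\|Y_1\|+H_K)$ about $X_1$. Then rounds $1,\dots,K-1$ of Algorithm 1, applied to $F_\gamma$ from $X_1$, stay in this ball.*

The construction and its proof are in the Appendix.

### 3.2. Upper and Lower Bounds

**Theorem 2** *For each training set and each $\lambda$ there is a constant $C$ such that, for every schedule and all $0\le j<K$,*
$$O_{svm}(\mathbf w_K)-O^*\le\frac{\ln2}{\gamma_j}+\frac{C}{H_K-H_j}.$$
*For normalized sets and $\lambda\le1$, one can take $C=1400/\lambda$.*

**Proof.** The values $O_{\gamma_k}(\mathbf w_k)$ are nonincreasing and start below 2. Hence the iterates and an SVM solution $\bar{\mathbf w}$ lie in $\{O_{svm}\le2\}$. Let $D$ be the diameter of this set. The gradient of $O_\gamma$ is $\gamma\Lambda$-Lipschitz, where $\Lambda=\frac14(1+\frac1n\sum_i\|x_i\|^2)+2\lambda$.

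For $k\ge j$ put $r_k=O_{\gamma_k}(\mathbf w_k)-O^*-\ln2/\gamma_j$. We may assume $r_K>0$. By (1) and convexity,
$$r_k\le O_{\gamma_k}(\mathbf w_k)-O_{\gamma_k}(\bar{\mathbf w})\le D\|\nabla O_{\gamma_k}(\mathbf w_k)\|.$$
The first step of round $k<K$ therefore gives $r_{k+1}\le r_k-r_k^2/(C\gamma_k)$ with $C=2\Lambda D^2$. Thus $1/r_{k+1}\ge1/r_k+1/(C\gamma_k)$, and summing proves the bound.

In the normalized case $\Lambda\le5/2$. On the level set, $\|w\|\le\sqrt{2/\lambda}$, and the loss of the class whose label is opposite to the sign of $b$ gives $|b|/2-\|w\|\le2$. Hence $D\le16.5/\sqrt\lambda$. ∎

**Theorem 3** *Fix $l\ge1$ and $0<\varepsilon<1/3$. There is $c\in(0,1)$ such that every $\lambda\le c$ admits a normalized training set, with $(l+1)(3l+2)$ features and $n=\Theta(1/\lambda)$ examples, on which:*

*(1) $O^*\le\varepsilon$.*

*(2) For every schedule and every $K\ge1$ with $H_K\le c/\lambda$, the classifier $\mathbf w_K$ has training error at least $1-\varepsilon$.*

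**Proof.** *The training set.* Extend the space of Proposition 1 by orthonormal vectors $\iota_0,\dots,\iota_l$. Put $\tau=\eta/(8l)$, and choose a positive integer $J$ with $\|a_0\|\sigma(-J\tau/2)\le\tau$. Large integers $Q,S,L$ will be chosen in this order. Define
$$Q_i=Q^{3^{l+1-i}}\quad(1\le i\le l+1),\qquad B_i=\lceil\ln Q_i\rceil,$$
$$u_i=\iota_i\quad(1\le i<l),\qquad u_l=\sqrt{1-Q^{-2}}\,\iota_l+\omega/Q .$$
The $u_i$ are orthonormal. We use the following weighted vectors.

| Group | Vector $z$ | Weight $W_z$ |
|---|---|---|
| trap, $1\le i\le2N+1$ | $a_i$ | $c_i$ |
| slope | $-(J/L)\big(a_0+\tau\sum_{i=1}^l\iota_i\big)$ | $L/J$ |
| launch, $1\le i\le l$ | $B_iu_i/L$ | $Q_iL/B_i$ |
| bulk | $\tau(\iota_0-\iota_1)/(SL)$ | $SL$ |

The launch vectors will steer round 0 into the trap. The slope vector supplies the linear term of $T_\gamma$. The bulk is the part of the data that the algorithm fails to learn.

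Choose $S$ so that the bulk has at least a fraction $1-\varepsilon/2$ of the total weight $W$ for every $L\ge1$. Put
$$V=1+\sum_ic_i\|a_i\|^2,\qquad \kappa=\min\Big\{\frac1Q,\frac{\varepsilon\tau^2}{2S}\Big\},\qquad L=\Big\lfloor\frac{\kappa}{\lambda V}\Big\rfloor .$$
The weights have a common denominator $\nu$ independent of $L$. For each $z$, include $\nu W_z$ copies of both $(\sqrt{W/V}\,z,+1)$ and $(-\sqrt{W/V}\,z,-1)$. Then $n=2\nu W=\Theta(1/\lambda)$. For large $L$ we have $\sum_zW_z\|z\|^2\le V$, so the set is normalized.

The objective is even in $b$, so the algorithm keeps $b=0$. CG with exact line search is invariant under scalar rescaling of the variable and of the objective. In the variable $X=\sqrt{W/V}\,w$, it therefore runs on
$$F_\gamma(X)=W\,O_\gamma(0,w)=\sum_zW_z\,\phi_\gamma(1-z\cdot X)+\lambda V\|X\|^2 .$$
At $X=(SL/\tau)\iota_0$, the bulk has margin 1 and all other margins are 0. Hence $O^*\le\varepsilon/2+\kappa S/\tau^2\le\varepsilon$, which proves part (1).

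*Round 0.* From here on, asymptotic notation refers to $Q\to\infty$. It is uniform in $S,L,\lambda$ subject to $\lambda VL\le1/Q$. Write
$$\nabla F_1=R-\sum_{i=1}^l\psi_iu_i,\qquad \psi_i=Q_i\,\sigma(1-B_iu_i\cdot X/L).$$
Since $B_i=O(\ln Q)$ and $|(\ln\sigma)'|\le1$, moving $X$ by $O(L/Q)$ changes each $\psi_i$ by a factor $1+o(1)$.

Consider points $X=L\sum_is_iu_i+O(L/Q)$ with $0\le s_i\le2$. There the slope vector has $1-z\cdot X=1+J\tau\sum_is_i+o(1)>0$. The trap and the regularizer contribute $o(1)$ to $R\cdot u_i$, and the bulk contributes between 0 and $\tau$. Thus
$$R=O(1),\qquad \tau/2-o(1)\le R\cdot u_i\le2\tau+o(1). \tag{2}$$

We show by induction that step $i$ has $\|g\|=\Theta(Q_i)$ and $d=-g+o(1)$, and that it ends with
$$X=L\sum_{j\le i}s_ju_j+O(L/Q^2),\qquad s_j=1+o(1),\quad \psi_j\le3\tau+o(1)\quad(j\le i). \tag{3}$$
Before step $i$, we have $Q_i/2\le\psi_i\le Q_i$ and $g=-\psi_iu_i+O(Q_{i+1})$. If $i>1$, then $g\cdot d'=0$ gives $g\cdot g'=o(Q_i)$, so either formula for $\beta$ yields
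$$\beta d'=O(Q_i^2/Q_{i-1})=o(1).$$
Hence $d$ is a positive multiple of a vector $\hat d=u_i+O(Q_{i+1}^{-2})$. Along $X+sL\hat d$, for $0\le s\le2$,
$$\nabla F_1\cdot\hat d=-(1+o(1))\psi_i+R\cdot u_i+o(1).$$
On this segment $\psi_i=Q_i\sigma(1-B_is+o(1))$ decreases, and it passes through $3\tau$ and $\tau/3$ at $s=1+o(1)$. By (2), the derivative is negative at the first of these points and positive at the second. The line search ends between them, which proves (3).

*Later rounds.* By (3), the point $X_1$ reached after round 0 has projection $Y_1=(L/Q)(\omega+o(1))$. Consider the ball of radius $3C_0L/Q$ about $X_1$.

On this ball $\psi_j\le4\tau$. The launch margins therefore exceed 1, and raising $\gamma$ only reduces the launch gradients. The slope vector has $1-z\cdot X\ge J\tau/2$. Adding the launch, slope, bulk and regularizer contributions gives, for all $\gamma\ge1$,
$$\|\nabla F_\gamma-\nabla T_\gamma\|\le4l\tau+(1+\sqrt l)\tau+\sqrt2\,\tau+o(1)<\eta .$$
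Also $(\iota_0-\iota_1)\cdot X=-(1+o(1))L<0$, so the bulk is misclassified throughout the ball.

Fix $Q$ large enough for these estimates. Then choose $c$ so small that $\lambda\le c$ implies normalization, $\|Y_1\|\ge C_0$, and $c/\lambda\le L/Q$. If $H_K\le c/\lambda$, the ball of Proposition 1 lies inside ours, and part (2) follows. ∎

### 3.3. The Criterion and the Time Complexity

**Theorem 4** *Fix $l\ge1$ and $0<\varepsilon<1/3$.*

*(1) For any $\lambda>0$ and any schedule, $O_{svm}(\mathbf w_K)\to O^*$ on every training set if and only if $\sum_k1/\gamma_k=\infty$. If the sum is finite, there is a set with $O^*\le\varepsilon$ on which every $\mathbf w_K$, $K\ge1$, has training error at least $1-\varepsilon$.*

*(2) Let $\gamma_k=1+\delta k$ with $\delta\ge1$, and let $\lambda\le c/4$. The number of rounds needed to guarantee $O_{svm}(\mathbf w_K)-O^*\le\varepsilon$ on all normalized sets is $\exp(\Theta(\delta/\lambda))$, with constants depending only on $l$ and $\varepsilon$.*

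**Proof.** (1) If the sum diverges, let $K\to\infty$ and then $j\to\infty$ in Theorem 2. If it equals $H<\infty$, take the set of Theorem 3 for $\lambda'=c/H$ and multiply its features by $\sqrt{\lambda/\lambda'}$. Since $b$ stays zero, the run with coefficient $\lambda$ produces the same margins as the original run with $\lambda'$. The value $O^*$ is also unchanged.

(2) We have $H_K\le2+(\ln K)/\delta$. By Theorem 3, the objective gap is at least $1-2\varepsilon>\varepsilon$ while $\ln K\le c\delta/(2\lambda)$.

Conversely, take $j=\lceil2/\varepsilon\rceil$. Since $H_K-H_j\ge\delta^{-1}\ln\frac{K+1}{j+1}$, Theorem 2 gives accuracy $\varepsilon$ once $K\ge(j+1)\exp(3000\,\delta/(\lambda\varepsilon))$. ∎

The hard sets have $n=\Theta(1/\lambda)$, so the usual SVM parameter $1/(2\lambda n)$ stays bounded. With the original settings $l=\delta=10$, MLR-CG thus needs $\exp(\Omega(n))$ steps on some sets with 352 features.

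A slower schedule avoids this. For $\gamma_k=\sqrt{1+\lambda k}$ and $\lambda\le1$, Theorem 2 with $j=\lfloor K/2\rfloor$ shows that $O(1/(\lambda\varepsilon^2))$ rounds suffice on normalized sets.

## 4. Version without Restarts

The criterion does not hold for all CG methods with exact line search. To see this, eliminate the intercept by setting $f_\gamma(w)=\min_bO_\gamma(b,w)$. On the sets of Theorem 3 the minimizing intercept is zero, so this change alone does not help Algorithm 1. We now let the search direction survive each change of $\gamma$.

**Algorithm 2: MLR-CG without restarts**

1. Set $w_0=0$.
2. For $t=0,1,\dots$:
   (a) Compute $g_t=\nabla f_{\gamma_t}(w_t)$.
   (b) Set $d_t=-g_t+\frac{\|g_t\|^2}{\|g_{t-1}\|^2}d_{t-1}$, or $d_t=-g_t$ if $t=0$ or $g_{t-1}=0$.
   (c) Let $w_{t+1}$ minimize $f_{\gamma_{t+1}}$ on $w_t+\mathbb Rd_t$.

Up to scaling, this is the direction of Wolfe's (1975) conjugate subgradient method. Bethke et al. (2023) show that a generalization of that method can converge only to stationary points of a fixed objective. We adapt the underlying orthogonality identity to a changing objective.

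**Theorem 5** *For every training set and every schedule, Algorithm 2 satisfies $\min_bO_{svm}(b,w_t)\to O^*$.*

**Proof.** Each $f_\gamma$ is differentiable and $2\lambda$-strongly convex, and $f_\gamma$ decreases with $\gamma$. With $s_t=w_{t+1}-w_t$, we get
$$f_{\gamma_{t+1}}(w_{t+1})\le f_{\gamma_t}(w_t)-\lambda\|s_t\|^2 .$$
Hence the iterates and gradients are bounded, and $\sum_t\|s_t\|^2<\infty$. Applying Cauchy–Schwarz to the tails gives $\sum_{i<t}\|s_i\|=o(\sqrt t)$.

Suppose $\lim_tf_{\gamma_t}(w_t)>O^*$, and let $\bar w$ be the SVM weight vector. By (1) and convexity, $g_t\cdot(w_t-\bar w)\ge\Delta$ for some $\Delta>0$ and all large $t$. Only finitely many gradients vanish, and we count time from just after the last of them.

Put $S_t=\sum_{i\le t}g_i/\|g_i\|^2$ and $A_t=\sum_{i\le t}\|g_i\|^{-2}=\Omega(t)$. Then $d_t=-\|g_t\|^2S_t$. The line search gives $g_{t+1}\perp S_t$, so $\|S_t\|^2=A_t$. Summation by parts yields
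$$\Delta A_t-O(1)\le\sum_{i\le t}\frac{g_i\cdot(w_i-\bar w)}{\|g_i\|^2}=S_t\cdot(w_t-\bar w)-\sum_{i<t}S_i\cdot s_i\le\sqrt{A_t}\;o(\sqrt t)=o(A_t),$$
a contradiction. ∎

## 5. Concluding Remarks

With any fixed number of CG steps per round, MLR-CG converges on all data exactly when $\sum_k1/\gamma_k$ diverges. The additive schedule converges but takes exponential time in the worst case. A square-root schedule takes polynomial time, and Algorithm 2 converges under any schedule.

These results do not contradict the experiments of Zhang et al. The hard sets are artificial, the constant $c$ is very small, and line searches are exact. The best dependence on $l$ and $\varepsilon$, and the effect of coarse line searches, remain to be determined.

## References

Asl, A., & Overton, M. L. (2018). Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292.

Asl, A., & Overton, M. L. (2020). Behavior of limited memory BFGS when applied to nonsmooth functions and their Nesterov smoothings. arXiv:2006.11336.

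Bethke, F., Griewank, A., & Walther, A. (2023). A semismooth conjugate gradients method: theoretical analysis. *Optimization Online*.

Boţ, R. I., & Hendrich, C. (2012). A variable smoothing algorithm for solving convex optimization problems. arXiv:1207.3254.

Chen, X., & Zhou, W. (2010). Smoothing nonlinear conjugate gradient method for image restoration using nonsmooth nonconvex minimization. *SIAM Journal on Imaging Sciences*, 3.

Nemirovsky, A., & Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103.

Toyoda, M., Nishioka, A., & Tanaka, M. (2023). Convergence rate analysis of continuous- and discrete-time smoothing gradient algorithms. arXiv:2312.04192.

Wolfe, P. (1975). A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3.

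Xie, Y. (2026). BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599.

Zhang, J., Jin, R., Yang, Y., & Hauptmann, A. G. (2003). Modified logistic regression: an approximation to SVM and its applications in large-scale text categorization. *ICML 2003*.

Zheng, S., Zhang, R., & Kwok, J. T. (2016). Fast nonsmooth regularized risk minimization with continuation. arXiv:1602.07844.

## Appendix

**Proof of Proposition 1.** Notation introduced here is local to this proof. We build a cycle of points $p_t$ at which the gradients are nearly $-e_t$, with the $e_t$ orthonormal within each round. One loss term produces the gradient at $p_t$, and a second stops the line search there. One further term controls the size of the cycle.

**Step 1: The cycle.** Let $q=3l+4$, and split $\mathbb Z_N$ into $q$ consecutive blocks of length $l$, starting at 0. Call two blocks *far* if they are neither equal nor cyclically adjacent, and let $A$ be the $q\times q$ indicator matrix of this relation. With $u=(1,\dots,l)^T$ and $r=(l,\dots,1)^T$, put
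$$\Gamma=I+\frac{A\otimes uu^T}{(q-3)\,u\cdot r}.$$
The matrix $A$ is the all-ones matrix minus a matrix of norm 3, so $A\succeq-3I$. Also $\|u\|^2\le l\,u\cdot r$ and $q-3>3l$. Hence $\Gamma$ is positive definite.

Let $(e_t)$ be a basis of $\mathbb R^N$ with Gram matrix $\Gamma$. Its vectors have unit length, and distinct vectors in equal or adjacent blocks are orthogonal. Let $E_t$ be the sum of the $e_s$ from the start of the block of $t$ up to $t$.

For fixed $t$, with $j=t\bmod l$, the numbers $e_t\cdot E_s$ are nonnegative, and:

- they equal 1 for the $l-j$ indices $s\ge t$ in the block of $t$;
- they vanish on the rest of that block and on both adjacent blocks;
- they sum to $(j+1)/(q-3)$ over each far block.

Thus $v=\frac1N\sum_sE_s$ satisfies $e_t\cdot v=\alpha:=(l+1)/N$ for every $t$. Note that $1/(q-3)\le\alpha<1$.

Let $(E_t^*)$ be the basis dual to $(E_t)$, and define
$$\pi=\sum_tE_t^*,\qquad U_t=\alpha\pi-e_t,\qquad Z_t=\frac{NE^*_{t-1}-\pi}{N-1}.$$
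Both $U_t$ and $Z_t$ are orthogonal to $v$. Moreover $Z_t\cdot E_s$ equals 1 for $s=t-1$ and $-1/(N-1)$ otherwise. Define $p_t$, $t\in\mathbb Z_N$, by
$$p_{t+1}-p_t=E_t-v,\qquad \sum_tp_t=0 .$$
Then $Z_t\cdot p_{t+i}=\frac12-\frac i{N-1}$ for $0\le i<N$.

We claim that $U_t\cdot p_s$ also has its unique maximum at $s=t$. If $s=t+i$ lies later in the block of $t$, then $U_t\cdot(p_s-p_t)=i(\alpha-1)<0$. For any other $s\ne t$, write $s=t-i$ with $0<i<N$. Then
$$U_t\cdot(p_t-p_s)=i\alpha-\sum_{s'=t-i}^{t-1}e_t\cdot E_{s'}.$$
Suppose the range of summation meets $a$ far blocks. Going backward, it crosses an adjacent block before any far block, so $i>al$. The sum is at most $al/(q-3)\le al\alpha$, which proves the claim.

The maximum is positive because the $p_s$ sum to zero. Choose $\theta_t>0$ strictly between the largest and second largest values of $U_t\cdot p_s$.

Let $\|x\|_o=\max_sE_s^*\cdot x-\min_sE_s^*\cdot x$, which is a norm modulo $v$. By continuity there is $\rho\in(0,\frac12)$ such that $\|x-p_t\|_o\le\rho$ implies
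$$\frac{U_t\cdot x}{\theta_t}\ge1+\rho,\qquad \frac{U_s\cdot x}{\theta_s}\le1-\rho,\qquad 2Z_s\cdot x\le1-\rho\qquad(s\ne t). \tag{4}$$

**Step 2: The function.** Let $\xi>0$ be sufficiently small in terms of $l$. Constants in $O(\cdot)$ below depend on $l$ but not on $\xi$. Put
$$G=\sum_t(\theta_t+\tfrac12),\qquad M=\xi^{-2},\qquad P=\frac{G+2}{\sigma(-8M)},\qquad \mu=\frac{\xi^2}{G+P+2}.$$
For $Y=(x,y)\in\mathbb R^N\times\mathbb R$, let $h=\mu y-1$ and
$$T_\gamma=-(\alpha+\xi)\pi\cdot x+(G+1)\mu y+P\phi_\gamma(-h)+\sum_t\Big[\theta_t\phi_\gamma\Big(\frac{U_t\cdot x}{\theta_t}-h\Big)+\frac12\phi_\gamma(2Z_t\cdot x-h)\Big].$$
This has the required form with real weights. Since $0<\phi_\gamma'<1$, we may replace them at the end by nearby rationals and halve $\eta$.

Take $\eta\le\mu/4$. We work inside the ball of the proposition, and Step 5 checks that all points used lie there. If $\|x/h-p_t\|_o\le\rho$ and $\gamma h\ge M$, then (4) gives
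$$\nabla F_\gamma=-e_t+\tau_tZ_t-\xi\pi+O(\xi^2),\qquad \tau_t=\sigma\big(\gamma(2Z_t\cdot x-h)\big). \tag{5}$$
The error term includes all coordinates outside $\mathbb R^N$.

Furthermore, $\mu^{-1}\partial_yT_\gamma+P\sigma(-\gamma h)$ lies in $[1,G+1]$. With $M'=\ln(2P)$, it follows that
$$\partial_yF_\gamma<0\ \text{ if }\gamma h\le8M,\qquad \partial_yF_\gamma\ge\mu/4\ \text{ if }\gamma h\ge M'. \tag{6}$$

Number the CG iterates $t=0,1,\dots$ from $X_1$, so that each round runs through one block. Let $\Delta_t=x/h-p_t$ at iterate $t$, and put $B=2l+4$. We prove by induction that
$$\|\Delta_t\|_o\le\rho/2,\qquad \tau_t\le B\xi,\qquad \gamma h\ge2M\text{ at the start of each round}. \tag{7}$$
Along the way we show that each step changes $h$ by a factor $1+O(\xi^2)$. Thus $h$ stays within a factor 2 of its value at the start of the round, and $\gamma h\ge M$ throughout.

Raising $\gamma$ preserves (7), because $\tau_t<1/2$ means that its argument is negative. This is why the schedule may be arbitrary.

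To start the induction, let $\omega$ be the unit vector along $((1-2\xi)p_0,1/\mu)$. For small $\eta$ and large $C_0$, the point $X_1$ has $h\ge2M$, and $x/h$ is as close to $(1-2\xi)p_0$ as we wish. So $\|\Delta_0\|_o=O(\xi)$ and $\tau_0\le\sigma(-2M\xi)\le B\xi$.

**Step 3: One line search.** Assume (7) up to iterate $t$. In this step, $i$ ranges over the iterates of the current round up to $t$, and $g_i$ denotes their gradients. By (5) and orthonormality, each CG coefficient is $1+O(\xi)$. Hence the direction is
$$d=-\sum_i(1+O(\xi))\,g_i=E_t+O(\xi). \tag{8}$$
Move from the current point by $s\,h\,d$, with $0\le s\le2$. Since $\mu\le\xi^2$, this changes $h$ by a factor $1+O(\xi^2)$. Modulo $v$, the new value of $x/h-p_{t+1}$ is
$$\Delta(s)=\Delta_t+(s-1)E_t+O(\xi).$$
Let $s^*=1-Z_{t+1}\cdot\Delta_t$, and define $\Pi_t\Delta=\Delta-(Z_{t+1}\cdot\Delta)E_t$. In the basis $(E_s)$, the map $\Pi_t$ replaces coordinate $t$ by the mean of the others. It does not increase $\|\cdot\|_o$, and $|s^*-1|\le\|\Delta_t\|_o\le1/4$.

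For a suitable constant $C_1$, the quantity $Z_{t+1}\cdot\Delta(s)$ is at most $-\xi$ at $s^*-C_1\xi$ and at least $\xi$ at $s^*+C_1\xi$. Between these points,
$$\Delta(s)=\Pi_t\Delta_t+O(\xi)\pmod v, \tag{9}$$
so (5) holds with index $t+1$. The argument of $\sigma$ in $\tau_{t+1}$ is affine in $s$ and equals $2\gamma h\,Z_{t+1}\cdot\Delta(s)$. It runs from at most $-2/\xi$ to at least $2/\xi$. Therefore $\tau_{t+1}$ increases through the whole interval $[\xi/2,B\xi]$.

While $\tau_{t+1}$ is in this interval, (5), (8) and $e_{t+1}\perp e_i$ give
$$\nabla F_\gamma\cdot d=\tau_{t+1}-\tau^*+O(\xi^2),\qquad \tau^*=\xi-\sum_ie_{t+1}\cdot(\tau_iZ_i-\xi\pi).$$
If $t+1$ lies in the same block, then $e_{t+1}=E_{t+1}-E_t$ is orthogonal to $\pi$ and to each $Z_i$, so $\tau^*=\xi$. If $t+1$ starts a new block, then $e_{t+1}=E_{t+1}$. Using $N-1\ge6l$, we get
$$\xi\le\tau^*=\xi+\sum_i\Big(\xi+\frac{\tau_i}{N-1}\Big)\le\Big(l+1+\frac B6\Big)\xi\le(B-1)\xi .$$
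In both cases the derivative is negative where $\tau_{t+1}=\xi/2$ and positive where $\tau_{t+1}=B\xi$. By strict convexity, the line search ends between these points. The new iterate thus has $\tau_{t+1}\le B\xi$, satisfies (9), and has step parameter $s\in[\frac12,2]$.

**Step 4: Errors do not accumulate.** A product of $N-1$ consecutive maps $\Pi_t$ leaves one coordinate untouched. Subtract a multiple of $v$ to make that coordinate zero, and let $I\ni0$ be the smallest interval containing all coordinates. Each updated coordinate is a mean of $N-1$ numbers in $I$, one of them zero, so it lies in $\frac{N-2}{N-1}I$.

The product therefore contracts $\|\cdot\|_o$ by the factor $\frac{N-2}{N-1}$. Summing the errors in (9) as a geometric series gives
$$\|\Delta_{t+1}\|_o\le\|\Delta_0\|_o+(N-1)^2O(\xi)\le\rho/2 .$$

**Step 5: The size of the cycle.** Let $h_k$ be the value of $h$ at the start of round $k$. If $\gamma_kh_k\le4M$, then (6) and the positive coefficients in (8) show that $h$ increases during the round. Otherwise $\gamma_kh_{k+1}\ge\gamma_kh_k/2\ge2M$. In either case the last condition in (7) persists.

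If $\gamma_kh_k\ge2M'$, then by (6) every step of the round decreases $h$, and the first multiplies it by at most $1-\mu^2/8$. Otherwise $h_{k+1}\le2h_k\le4M'/\gamma_k$. Hence
$$h_{k+1}\le\Big(1-\frac{\mu^2}8\Big)h_k+\frac{4M'}{\gamma_k},\qquad\text{and so}\qquad \sum_{j=1}^kh_j\le\frac8{\mu^2}\,(h_1+4M'H_k).$$
Every point considered in round $k$ is within $O(h_1+\dots+h_k)$ of $X_1$, and the bound on this sum uses only earlier rounds. Since $h_1\le\|Y_1\|$, a sufficiently large $C_0$ places all these points in the stated ball for $k<K$. This completes the induction. ∎
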